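# Span and Margin Alone Do Not Bound the Error of Support Vector Machines

Claude

*Autonomous unpublished manuscript*

For separable data, Vapnik and Chapelle bounded the expected error of the hard margin support vector machine (SVM) by the expectation of $SD/(\ell\rho^2)$. Here $S$ is the span of the support vectors, $D$ the diameter of the data, $\rho$ the margin and $\ell$ the sample size. We show that the diameter cannot be removed. For fixed $A\ge2$ and large $\ell$, we construct separable distributions on which $S/\rho$ is as small as we please, with probability at least $1-\ell^{-A}$ at each sample size from $\ell$ to $4\ell$. Yet every learning algorithm has error at least a constant $c_A>0$ on one of them.

We also show that the bound can be improved when the span is very small compared with the diameter. Suppose that $S\le s$, $D\le d$ and $\rho\ge r$ in the same probabilistic sense, with $d/s\ge\ell^5$ and $1200\le sd/r^2\le\ell$. Then the minimax error, averaged over sample sizes from $2\ell$ to $3\ell$, has exact order $\min\{sd/(\ell r^2),\,1/\ln\ell\}$, and the SVM attains it.

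## 1 Introduction

The role of radius and margin in the generalization of SVMs is well understood. For hyperplanes through the origin and data of radius $R$, the expected error is at most of order $R^2/(\ell\rho^2)$ (Vapnik, 1998; see also Raginsky and Recht, 2026). Hanneke and Kontorovich (2026) proved the sharp high probability version. Lower bounds in these parameters go back to the method of Ehrenfeucht et al. (1989); see also Grønlund et al. (2020).

Vapnik and Chapelle (2000) replaced one factor of the diameter by the span $S\le D$:

$$Ep_{error}^{\ell-1}\le E\left(\frac{SD}{\ell\rho^2}\right).\tag{1}$$

They observed that the remaining factor $D$ stands in for a second span, the one obtained after a point has been left out. Assuming that the support vectors do not change, they replaced it by $S$. The resulting *span-rule*, closely related to an estimate of Opper and Winther (2000), became a tool for model selection (Chapelle et al., 2002). For other non-smooth estimators with Gaussian features, approximations of this kind remain accurate although the active set does change (Lin et al., 2026).

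A random sample with one point left out is again a random sample. If spans are small with high probability at neighbouring sample sizes, one may therefore hope that $D$ is not needed at all.

In this paper we show that it is needed. An arbitrarily small ratio $S/\rho$ is compatible with a constant error, for the SVM and for every other algorithm (Theorem 3).

In the other direction, we prove a new upper bound, averaged over sample sizes. If the span is sufficiently small relative to diameter and margin with probability $1-\delta$, the error of the SVM is $O(1/\ln(1/\delta))$, even when (1) says nothing (Theorem 1). A matching example then gives the minimax error up to constants when $d/s\ge\ell^5$ and $1200\le sd/r^2\le\ell$ (Theorem 2 and Corollary 1). To our knowledge, neither the impossibility result nor this logarithmic ceiling has appeared before. All results concern the separable case.

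## 2 SVM and the Span

We consider distributions on $\mathbb R^m\times\{-1,1\}$, in any dimension $m$, whose finite samples are almost surely linearly separable. For an affine function $h(\mathbf x)=\mathbf v\cdot\mathbf x+b$, put

$$W(h)=\tfrac12\|\mathbf v\|^2,\qquad \sigma_i(h)=y_ih(\mathbf x_i)-1 .$$

We call $\sigma_i(h)$ the *slack* of point $i$, and say that $h$ is *feasible* for a sample if all its slacks are nonnegative.

On a sample $Z$ containing both labels, the SVM returns the feasible function $f_Z$ that minimizes $W$. Its normal is $\mathbf w$ and its margin is $\rho=1/\|\mathbf w\|$. It errs on $(\mathbf x,y)$ if $yf_Z(\mathbf x)\le0$. If $Z$ has only one label, we count an error. We write $D$ for the diameter of the smallest ball containing the sample.

As in Vapnik and Chapelle's treatment of the separable case, the *support vectors* are all sample points with slack zero. Repeated points are counted separately. The multipliers $\alpha_i\ge0$ vanish off the support vectors and satisfy

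$$\sum_i\alpha_iy_i=0,\qquad \sum_i\alpha_iy_i\mathbf x_i=\mathbf w,\qquad \sum_i\alpha_i=1/\rho^2 .\tag{2}$$

The span $S_p$ of a support vector $\mathbf x_p$ is its distance to the set

$$\Lambda_p=\Big\{\sum_{i\ne p}\lambda_i\mathbf x_i:\ \sum_{i\ne p}\lambda_i=1,\ \ \alpha_i+y_iy_p\alpha_p\lambda_i\ge0\Big\},$$

where $i$ runs over the other support vectors, and $S=\max_pS_p$. When the multipliers are not unique, our results hold for any rule that selects them.

**Classes of distributions.** Fix $\ell$ and $\delta$, and let $0<s\le d$ and $r>0$. A sample is *regular* if it contains both labels and

$$S\le s,\qquad D\le d,\qquad \rho\ge r .$$

Let $\mathcal P(s,d,r)$ be the set of distributions for which, for each $n$ with $\ell\le n\le4\ell$, a sample of size $n$ is regular with probability at least $1-\delta$. We measure an algorithm by

$$\bar p=\frac1\ell\sum_{n=2\ell}^{3\ell-1}Ep^{\,n}_{error},$$

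where $p^{\,n}_{error}$ is its test error after training on $n$ points. The minimax error $\mathcal R(s,d,r)$ is the infimum over algorithms of the supremum of $\bar p$ over $\mathcal P(s,d,r)$. The average over $n$ is needed only in Theorem 1. Our lower bounds also hold for each fixed $n$ in this range.

## 3 The leave-one-out step

Substituting $\alpha_i'=\alpha_i+y_iy_p\alpha_p\lambda_i$ in the definition of $\Lambda_p$ gives a convenient form of the span.

**Lemma 1.** *If $\alpha_p>0$, then*

$$\alpha_pS_p=\min\Big\|\mathbf w-\sum_{i\neq p}\alpha_i'y_i\mathbf x_i\Big\|,$$

*where the minimum is over weights $\alpha'_i\ge0$ on the other support vectors with $\sum\alpha_i'y_i=0$.*

By (2), every affine function $h$ with normal $\mathbf v$ satisfies

$$W(h)-W(f_Z)=\tfrac12\|\mathbf v-\mathbf w\|^2+\sum_i\alpha_i\sigma_i(h).\tag{3}$$

In the next lemma, the first two inequalities are due to Vapnik and Chapelle.

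**Lemma 2.** *Let $Z$ contain both labels, and let $Z'$ be $Z$ with one more point $p$. Put $\Delta=W(f_{Z'})-W(f_Z)$, and let $\alpha$, $S_p$ and $D$ refer to $Z'$. Then $2\Delta\le\alpha_p^2S_p^2$. If $f_Z$ errs on $p$, then also*

$$\alpha_pS_pD\ge1\qquad\text{and}\qquad\sum_{i\ne p}\alpha_i\sigma_i(f_Z)\ge\alpha_p-2\Delta .$$

The proof is in the Appendix.

Summing $\alpha_p\ge1/(SD)$ over the leave-one-out errors and using exchangeability gives (1). For our classes, the same argument gives

$$\bar p\le\frac{sd}{2\ell r^2}+2\delta\qquad\text{for the SVM on }\mathcal P(s,d,r).\tag{4}$$

The term $2\delta$ accounts for irregular samples of sizes $n$ and $n+1$.

## 4 Pinned points and ladders

We now introduce two notions, one for the upper bound and one for the main example.

**Pinned points.** When the span is small, $\Delta$ is much smaller than $\alpha_p$. By Lemma 2, adding a misclassified point must then give large multipliers to points that had positive slack. By (3), those points cannot leave the margin again unless $W$ grows substantially.

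To make this precise, fix $t,\gamma,\eta>0$. A point $q$ of $Z$ is *pinned* by a new point $z$ if $\sigma_q(f_Z)>\gamma$ and

$$\sigma_q(h)\le\eta\,\sigma_q(f_Z)\quad\text{for all }h\text{ feasible for }Z\text{ and }z\text{ with }W(h)\le W(f_Z)+t .$$

Let $\mathcal E$ be the event that $Z$ has both labels and $f_Z$ errs on $z$. Let $U$ be the set of pinned points when $\mathcal E$ occurs, and the empty set otherwise.

**Lemma 3.** *Let the size of $Z$ be Poisson, possibly with a random mean, and let $z$ be an independent test point. If $\epsilon=\Pr(\mathcal E)>0$, then*

$$\Pr(\mathcal E,\ U=\emptyset)\ge\epsilon\exp\left(-E|U|/\epsilon\right).$$

The proof, in the Appendix, uses Harris's correlation inequality.

**Encoding constraints.** Our examples are built from linear constraints $\mathbf a\cdot\boldsymbol\xi\ge c$, each carrying a label $y$. The label is $+1$ unless we say otherwise. Given $r_0>0$, we encode such a constraint as the point

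$$\mathbf x=y\,\big(r_0(1-c),\ \mathbf a\big)\quad\text{with label }y.\tag{5}$$

We also use two *anchors*: $(r_0,\mathbf 0)$ with label $+1$ and $(-r_0,\mathbf 0)$ with label $-1$. The constraint $y\,\mathbf a\cdot\boldsymbol\xi\ge1$ with label $y$ has input $(0,\mathbf a)$, which does not reveal $y$.

Suppose that $\boldsymbol\xi$ satisfies a list of constraints. Call weights $\beta_i\ge0$ *light* if they vanish off the constraints tight at $\boldsymbol\xi$ and $\sum\beta_i(2+|c_i|)\le r_0^{-2}$.

**Lemma 4.** *Let a sample consist of encoded constraints and copies of both anchors. Suppose that $\boldsymbol\xi$ satisfies these constraints and that $\boldsymbol\xi=\sum\beta_i\mathbf a_i$ for some light $\beta$.*

*(a) The SVM has $\mathbf w=(1/r_0,\boldsymbol\xi)$ and $b=0$. Its support vectors are the anchors and the tight constraints, and its multipliers satisfy $\sum\alpha_i\mathbf a_i=\boldsymbol\xi$.*

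*(b) If $p$ is a constraint with $\alpha_p>0$, and $\beta'$ is light with $\beta_p'=0$, then $\alpha_pS_p\le\|\boldsymbol\xi-\sum\beta_i'\mathbf a_i\|$.*

*(c) A repeated support vector has span zero. So does a tight constraint with $\alpha_p=0$ whose normal is a linear combination of the other tight normals.*

The proof is in the Appendix.

**Ladders.** Let $\mathcal C$ be a finite list of labelled constraints on $\boldsymbol\zeta\in\mathbb R^m$. Let $g(\boldsymbol\zeta)=(\mathbf g_1\cdot\boldsymbol\zeta,\dots,\mathbf g_J\cdot\boldsymbol\zeta)$ be a linear map, and let $H$ be a positive integer. Assume:

> (U) On the polyhedron defined by any subset of $\mathcal C$, the map $g$ has at most one lexicographic minimizer.

Call a subset *good* if this minimizer exists and its image under $g$ lies in $\{-H,\dots,H\}^J$. Put $K=J(2H+1)$.

The following lemma is our main tool. It turns any such linear program into an SVM with arbitrarily small span.

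**Lemma 5.** *Under (U), for every $\varepsilon>0$ one can choose $r_0$, together with $2K$ extra variables and $2K$ extra constraints, so that:*

*(a) every $\boldsymbol\zeta$ extends to a solution of the extra constraints;*

*(b) if a sample consists of at least one copy of each constraint of a good subset, and at least two copies of each anchor and each extra constraint, then $\rho\ge r_0/2$ and $S\le\varepsilon r_0$.*

The proof is in the Appendix. The extra constraints form a ladder, with one rung for each possible value of each $\mathbf g_j\cdot\boldsymbol\zeta$. Each rung resists much more strongly than all the lower rungs together. A support vector that matters thus has a very large multiplier, while its removal moves $\mathbf w$ only on the scale of the lower rungs. By Lemma 1, its span is the ratio of that movement to the multiplier.

## 5 The Bounds

In this section $\ell$ exceeds a suitable absolute constant and $e^{-\sqrt\ell}\le\delta\le\ell^{-2}$. We begin with the upper bound.

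**Theorem 1.** *Let $1/2<\theta\le1$, and suppose that $s^{2-\theta}d^{\theta}/r^2\le1/(12\ell)$. Then on every distribution in $\mathcal P(s,d,r)$ the SVM satisfies*

$$\bar p\le\frac{300}{(2\theta-1)\ln(1/\delta)} .$$

For $\theta<1$, the hypothesis allows $sd/r^2$ to be arbitrarily large.

*Proof.* Put $\tau=s/d$ and $M=4/(2\theta-1)$. Define pinned points with

$$t=\frac{2\ell s^2}{r^4},\qquad\gamma=\frac{r^2}{4sd},\qquad\eta=\frac{32\ell^2s^3d}{r^4}.$$

Since $s^3d/r^4=(s^{2-\theta}d^\theta/r^2)^2\,\tau^{2\theta-1}$ and $\tau\le1$, the hypothesis gives

$$\eta\le\tfrac14\tau^{2\theta-1},\qquad s^2/r^2\le\tfrac12,\qquad d/r\le1/\tau.\tag{6}$$

Let $z_1,z_2,\dots$ be independent draws, $Z_n$ the first $n$ of them, and $f_n=f_{Z_n}$. Let $\mathcal E_n$ and $U_n$ refer to the sample $Z_n$ and the new point $z_{n+1}$.

*Step 1: each error pins a point.* Suppose that $n<4\ell$, that $\mathcal E_n$ occurs and that $Z_{n+1}$ is regular. Apply Lemma 2 with $p=n+1$. Since $\alpha_p\le1/r^2$, (6) gives $2\Delta\le\alpha_p/2$. Hence

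$$\sum_{i\le n}\alpha_i\sigma_i(f_n)\ge\frac{\alpha_p}2\ge\frac1{2sd}.$$

The terms with $\sigma_i(f_n)\le\gamma$ contribute at most $\gamma/r^2=1/(4sd)$. So some $q$ has $\sigma_q(f_n)>\gamma$ and $\alpha_q\sigma_q(f_n)\ge1/(16\ell sd)$.

Let $h$ be feasible for $Z_{n+1}$ with $W(h)\le W(f_n)+t$. Identity (3) for $Z_{n+1}$ gives $\alpha_q\sigma_q(h)\le t$. Therefore $\sigma_q(h)\le16\ell sd\,t\,\sigma_q(f_n)=\eta\,\sigma_q(f_n)$, and $q\in U_n$. It follows that

$$\Pr(\mathcal E_n,\ U_n=\emptyset)\le\delta\qquad(\ell\le n<4\ell).\tag{7}$$

*Step 2: no point is pinned often.* Suppose that $Z_\ell,\dots,Z_{4\ell}$ are all regular. By Lemma 2, each new point increases $W$ by at most $s^2/(2r^4)$, so the total increase is at most $t$. For $n\ge\ell$, the relation $q\in U_n$ thus implies $\sigma_q(f_{n'})\le\eta\,\sigma_q(f_n)$ whenever $n<n'\le4\ell$.

Comparing $q$ with a support vector of the same label shows that $\sigma_q(f_n)\le d/r$. If $q$ lies in $k\ge1$ of the sets $U_\ell,\dots,U_{4\ell-1}$, we obtain $\gamma<\eta^{k-1}d/r$. By (6),

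$$\eta^{-(k-1)}<4(d/r)^3\le4\tau^{-3}\le\eta^{-3/(2\theta-1)},$$

so $k\le M$. Some sample in the sequence is irregular with probability at most $4\ell\delta$. Hence

$$\sum_{n=\ell}^{4\ell-1}E|U_n|\le4\ell M+4\ell\delta\cdot12\ell^2\le16\ell M.\tag{8}$$

*Step 3: combining the two estimates.* Independently of the draws, let $N$ be Poisson with a mean chosen uniformly in $[3\ell/2,7\ell/2]$. Then $2\ell\Pr(N=n)$ is the probability that a Gamma variable of shape $n+1$ lies in this interval. Thus $\Pr(N=n)\le1/(2\ell)$ for all $n$, and $\Pr(N=n)\ge1/(4\ell)$ for $2\ell\le n<3\ell$.

By Poisson tail bounds, $E[(N+1)\mathbf 1\{N\notin[\ell,4\ell)\}]$ is exponentially small in $\ell$, and so is at most $\delta$. Now (7) and (8) give

$$\Pr(\mathcal E_N,\ U_N=\emptyset)\le2\delta,\qquad E|U_N|\le9M .$$

Let $\epsilon=\Pr(\mathcal E_N)$. If $\epsilon>2\sqrt\delta$, Lemma 3 gives $\epsilon\ln\frac{\epsilon}{2\delta}\le9M$, whence $\epsilon\le18M/\ln(1/\delta)$. The last bound also holds if $\epsilon\le2\sqrt\delta$. Since $\bar p\le4\epsilon+\delta$, the theorem follows. ∎

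The lower bounds use two standard facts. The first is the argument of Ehrenfeucht et al. (1989).

(F1) Suppose that $N$ inputs have mass $1/(8\ell)$ each, that their labels are fixed by independent fair coins, and that nothing else depends on these coins. A sample of size $n\le4\ell$ misses each such input with probability at least $1/2$. So every algorithm has expected error at least $N/(32\ell)$, on average over the labels.

(F2) A point of mass $\mu$ occurs fewer than twice in $n\ge\ell$ draws with probability at most $2e^{-\mu\ell/3}$. Indeed, it must then be missing from one of the two halves of the sample.

**Theorem 2.** *There is an absolute constant $c>0$ such that, if $sd/r^2\ge1200$,*

$$\mathcal R(s,d,r)\ge c\,\min\left\{\frac{sd}{\ell r^2},\ \frac1{\ln(1/\delta)}\right\}.$$

*Proof.* Put $s_0=s/8$, $d_0=d/8$, $r_0=\sqrt2\,r$ and

$$N=\left\lfloor\min\left\{\frac{sd}{1200r^2},\ \frac{\ell}{48\ln(1/\delta)}\right\}\right\rfloor\ge1 .$$

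For each $j\le N$, take two variables $\zeta_j,u_j$ and a sign $y_j$. Introduce one *informative* constraint and two *guards*:

$$y_jd_0\zeta_j\ge1\ \ \text{(label }y_j),\qquad\pm d_0\zeta_j+s_0u_j\ge s/d-1 .$$

Give each informative constraint mass $1/(8\ell)$, and spread the rest equally over the guards and anchors. All constraints hold at $(\zeta_j,u_j)=(y_j,1)/d_0$, so the distribution is separable. All inputs have norm at most $2r_0+d_0+s_0\le d/2$, so $D\le d$.

Each guard and anchor has mass at least $1/(8N)$. By (F2), all of them occur at least twice, except with probability $8Ne^{-\ell/(24N)}\le8N\delta^2\le\delta$. Consider a sample in which they do.

Set $(\zeta_j,u_j)=(y_j,1)/d_0$ if informative constraint $j$ is present, and $(0,0)$ otherwise. This vector $\boldsymbol\xi$ is feasible. For each present $j$, put weight $1/(s_0d_0)$ on the one tight guard and weight $1/(s_0d_0)+1/d_0^2$ on the informative constraint. These weights represent $\boldsymbol\xi$. They are light, because $\sum\beta_i(2+|c_i|)\le576N/(sd)\le r_0^{-2}$. By Lemma 4(a),

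$$\rho^{-2}\le r_0^{-2}+2N/d_0^2\le r^{-2}.$$

Repeated points have span zero. Any other support vector $p$ is an informative constraint that occurs once. The equation $\sum\alpha_i\mathbf a_i=\boldsymbol\xi$ forces $\alpha_p\ge1/(s_0d_0)$. Deleting the weights of $p$ and of its guard leaves a residual of norm $\sqrt2/d_0$. By Lemma 4(b), $S_p\le\sqrt2\,s_0\le s$.

The distribution therefore lies in $\mathcal P(s,d,r)$ for every choice of signs, and (F1) completes the proof. ∎

Combining Theorem 2 with (4) and with Theorem 1 at $\theta=0.55$ gives the exact order.

**Corollary 1.** *If $1200\le sd/r^2\le\ell$ and $d/s\ge\ell^5$, then, up to absolute constants,*

$$\mathcal R(s,d,r)\asymp\min\left\{\frac{sd}{\ell r^2},\ \frac1{\ln(1/\delta)}\right\},$$

*and the SVM attains this order.*

In Theorem 2, each informative point has its own guards, and each guard needs about $\ln(1/\delta)$ expected copies. This keeps the error below order $1/\ln\ell$. To reach a constant error, we let all informative points share one ladder.

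This requires a random linear program of dimension proportional to $\ell$ that is bounded with high probability and has few likely optimal values. Circulations on a graph of large girth provide one. Their tolerance of missing constraints is the familiar tolerance of cycle codes to erasures (compare Decreusefond and Zémor, 1997).

**Theorem 3.** *For each $A\ge2$ there is $c_A>0$ with the following property. Let $\ell$ be large enough in terms of $A$, and let $\delta=\ell^{-A}$. Then for all $s,r>0$ there is a finite $d$ such that*

$$\mathcal R(s,d,r)\ge c_A .$$

*Proof. Step 1: one block.* Let $G=\lfloor\frac1{10}\log_2\ell\rfloor$. By Erdős and Sachs (1963), there is a connected 3-regular graph with girth at least $G$ and at most $2^{G+1}$ vertices. Orient it, fix a spanning tree, and let $k\le2\ell^{1/10}$ be the number of edges outside the tree. The graph has at most $2k$ vertices and at most $3k$ edges.

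A circulation is determined by its values $\boldsymbol\zeta\in\mathbb R^k$ outside the tree. Its value on an edge $e$ is $\mathbf a_e\cdot\boldsymbol\zeta$. The matrix with rows $\mathbf a_e$ contains the identity and is totally unimodular (Schrijver, 1986, Chapter 19). A *block* has these $k$ variables and the constraints

$$\pm\,\mathbf a_e\cdot\boldsymbol\zeta\ge-k\ \ \text{(bounds)},\qquad y\,\zeta_j\ge1\ \text{ with label }y=\pm1\ \ \text{(informative)}.$$

*Step 2: the distribution.* Put $\lambda=10A+52$ and $b=\lfloor(\ell/(18\lambda k))^{1/3}\rfloor$. Take $b^3$ blocks with separate variables $\boldsymbol\zeta^1,\dots,\boldsymbol\zeta^{b^3}$. The number of variables $N=kb^3$ lies between $\ell/(36\lambda)$ and $\ell/(18\lambda)$. Let $\mathcal C$ list all constraints of all blocks. For $j\le k$, define

$$\mathbf g_j\cdot\boldsymbol\zeta=\sum_{i\le b^2}\zeta_j^i,\qquad\mathbf g_{k+j}\cdot\boldsymbol\zeta=\sum_{i\le b^3}\zeta^i_j-b\sum_{i\le b^2}\zeta^i_j .$$

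The subtraction will centre the second sum at every sample size.

A lexicographic decrease in any one block is a lexicographic decrease of $g$. So $\boldsymbol\zeta$ minimizes $g$ exactly when each block is at its own lexicographic minimum, and (U) holds. Apply Lemma 5 with $\varepsilon=s/(2r)$ and $H=\lceil3k^2b^2\ln\ell\rceil$. Then

$$K=2k(2H+1)=O(\ell^{2/3}k^{7/3}\ln\ell)=O(\ell^{9/10}\ln\ell).$$

Choose a sign $y^i_j$ for each of the $N$ variables, and give the informative constraint of that sign mass $1/(8\ell)$. Give each bound mass $\lambda/\ell$. At least one third of the mass remains, and we spread it equally over the $2K$ extra constraints and the two anchors.

The vector of signs satisfies all the bounds and all the chosen informative constraints. By Lemma 5(a), the distribution is separable. Only the $N$ labels depend on the signs.

*Step 3: the sampled constraints form a good subset.* Fix $n\in[\ell,4\ell]$. For now, draw the signs by fair coins and let the sample size be Poisson with mean $n$. The blocks are then independent and identically distributed.

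Call an edge of a block *open* if one of its two bounds is missing from the sample. Edges are open independently, each with probability at most $2e^{-\lambda}$. An open cycle contains a walk along $G$ distinct open edges. A block has at most $3k2^G$ walks along $G$ distinct edges, and $G\ge\frac1{10}\ln\ell$ for large $\ell$. So the probability that some block has an open cycle is at most

$$3N(4e^{-\lambda})^G\le\ell^{-A-4}.$$

Suppose that the open edges of block $i$ form a forest. Each of them is the only open edge in some cut, and the net flow across a cut is zero. Hence every feasible circulation is at most $3k^2$ in absolute value on each edge. The feasible set is therefore a polytope, and it contains the vector of signs. Its lexicographic minimum $\mathbf X^i$ is a vertex, and is integral by total unimodularity. If the block has an open cycle, put $\mathbf X^i=\mathbf 0$.

The $\mathbf X^i$ are independent and identically distributed, with coordinates in $[-3k^2,3k^2]$. For $j\le k$, we always have $|\mathbf g_j\cdot\mathbf X|\le H$. The coefficients of $\mathbf g_{k+j}$ have sum zero and sum of squares $b^4-b^3$. Hoeffding's inequality gives

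$$\Pr\big(|\mathbf g_{k+j}\cdot\mathbf X|>H\big)\le2e^{-(\ln\ell)^2/2}.$$

Thus the sampled subset of $\mathcal C$ is good, except with probability $2\ell^{-A-4}$.

The Poisson size equals $n$ with probability at least $1/\ell$. For samples of size exactly $n$, the exceptional probability is therefore at most $2\ell^{-A-3}$. By (F2) and the bound on $K$, every anchor and extra constraint occurs at least twice, except with probability $\ell^{-A-3}$.

*Step 4: conclusion.* Multiply all inputs by $2r/r_0$, and let $d\ge s$ be the diameter of a ball containing them. By Lemma 5(b), a sample of size $n$ is regular except with probability $3\ell^{-A-3}$, on average over the signs.

Sum this over $n$ and apply Markov's inequality. All but a fraction $12/\ell^2$ of the sign vectors give a distribution in $\mathcal P(s,d,r)$. By (F1),

$$\mathcal R(s,d,r)\ge\frac N{32\ell}-\frac{12}{\ell^2}\ge\frac1{2000\lambda}.\qquad∎$$

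The span-rule counts the support vectors with $\alpha_pS_p^2\ge1$. Since $\alpha_pS_p^2\le S^2/\rho^2$, it predicts no errors at all on the regular samples of Theorem 3 when $s<r$. More generally, no bound with values in $[0,1]$ that is a nondecreasing function of $S/\rho$ can tend to zero at positive values of this ratio.

**Corollary 2.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $\varphi:[0,\infty)\to[0,1]$ be nondecreasing. Suppose that, for every separable distribution, the SVM satisfies*

$$Ep^{\,n-1}_{error}\le E\,\varphi(S/\rho),$$

*where the right side refers to samples of size $n$ and takes the value $1$ on samples with one label. Then $\varphi(x)\ge c$ for every $x>0$.*

*Proof.* Take $\ell=\lfloor(n-1)/2\rfloor$, $A=2$ and $s/r=x$. Fact (F1) holds at each fixed sample size, so the proof of Theorem 3 gives a distribution with $c_2\le Ep^{\,n-1}_{error}\le\varphi(x)+\ell^{-2}$. ∎

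### Extension

The quantities $S^{2-\theta}D^\theta/\rho^2$ interpolate between the one in (1) and $S^2/\rho^2$. Fix $A\ge2$ and $\theta$, and let $\delta=\ell^{-A}$ and $0<\varepsilon\le1/(12\ell)$. The table gives the supremum of $\mathcal R(s,d,r)$ subject to $s^{2-\theta}d^\theta/r^2\le\varepsilon$, for large $\ell$. Its constants depend on $A$ and $\theta$, but not on $\varepsilon$.

| Exponent of the diameter | Worst minimax error | Source |
|---|---|---|
| $\theta=1$ | $O(\ell^{-2})$ | inequality (4) |
| $1/2<\theta<1$ | of order $1/\ln\ell$ | Theorems 1 and 2 |
| $0<\theta\le1/2$ | at least of order $1/\ln\ell$ | Theorem 2 |
| $\theta=0$ | of order $1$ | Theorem 3 |

For the lower bounds in the middle rows, keep $sd/r^2=\ell$ and let $s/d$ tend to zero. We do not know the exact order in the third row.

## 6 Conclusion

The diameter in the span bound is indispensable. Span and margin alone, even when controlled with high probability over a whole range of sample sizes, are compatible with a constant error for every algorithm. When the diameter is also controlled, in the range of Corollary 1, the span bound has the right order until it reaches $1/\ln(1/\delta)$, and the minimax error stops growing there.

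The example of Theorem 3 is a worst case construction, with repeated points and a very large ratio $D/\rho$. It does not conflict with the accuracy of the span-rule in experiments. It remains open whether the logarithmic ceiling holds for $0<\theta\le1/2$, and whether it holds at a single sample size.

## Appendix: proofs

### Proof of Lemma 2

Let $\mathbf w$ and $\mathbf w'$ be the normals of $f=f_Z$ and $f'=f_{Z'}$. If $\alpha_p=0$, then $f'=f$ and $\Delta=0$. Otherwise, let $\alpha'$ attain the minimum in Lemma 1 for $Z'$, and put $\mathbf v=\sum\alpha_i'y_i\mathbf x_i$. These weights are dual feasible for $Z$. They are carried by support vectors of $Z'$, so $\sum\alpha_i'=\mathbf w'\cdot\mathbf v$. By weak duality,

$$W(f)\ge\mathbf w'\cdot\mathbf v-\tfrac12\|\mathbf v\|^2=W(f')-\tfrac12\alpha_p^2S_p^2 .$$

Identity (3) for $Z$, with $h=f'$, gives $\|\mathbf w'-\mathbf w\|^2\le2\Delta$. Suppose that $f$ errs on $p$, and let $\mathbf x_q$ be a support vector of $Z$ with label $-y_p$. Then $y_p(f'-f)$ is at least $1$ at $\mathbf x_p$ and at most $0$ at $\mathbf x_q$. Hence

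$$1\le D\|\mathbf w'-\mathbf w\|\le\alpha_pS_pD .$$

Finally, (3) for $Z'$ with $h=f$, together with $\sigma_p(f)\le-1$, gives

$$\sum_{i\ne p}\alpha_i\sigma_i(f)=-\alpha_p\sigma_p(f)-\Delta-\tfrac12\|\mathbf w'-\mathbf w\|^2\ge\alpha_p-2\Delta.\qquad∎$$

### Proof of Lemma 3

Condition on the Poisson mean $\lambda$, so that $Z$ is a Poisson process. When $Z$ has both labels, let $F$ be its multiset of support vectors and $Y$ its remaining points. Then $f_Z=f_F$.

A sample has support vectors $F$ exactly when it consists of $F$ and of points in the region $\{(\mathbf x,y):yf_F(\mathbf x)>1\}$. By the multivariate Mecke formula (Last and Penrose, 2017, Chapter 4), given $F$, the process $Y$ is Poisson with the original intensity restricted to this region.

Condition also on $F$ and $z$. They determine whether $\mathcal E$ occurs, and we suppose that it does. We have $U\subseteq Y$. Adding points of the region to $Y$ leaves $f_Z$ unchanged and shrinks the set of feasible $h$. So a pinned point remains pinned.

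Colour the points of $Y$ independently and uniformly with $Q>\lambda$ colours. The event that $U$ contains a point of colour $j$ is increasing. Its conditional probability $\pi_j$ is at most $\lambda/Q$, and

$$\sum_j\pi_j\le u:=E\big[\,|U|\ \big|\ \lambda,F,z\big].$$

The Harris–FKG inequality states that decreasing events of a Poisson process are positively correlated (Harris, 1960; Last and Penrose, 2017, Chapter 20). Therefore

$$\Pr(U=\emptyset\mid\lambda,F,z)\ge\prod_j(1-\pi_j)\ge\exp\left(-\frac u{1-\lambda/Q}\right).$$

Let $Q\to\infty$, and average over $(\lambda,F,z)$ conditionally on $\mathcal E$. Since $E[u\mid\mathcal E]=E|U|/\epsilon$, Jensen's inequality gives the lemma. ∎

### Proof of Lemma 4

For $\mathbf w=(1/r_0,\boldsymbol\xi)$ and $b=0$, the anchors have slack zero and the point (5) has slack $\mathbf a\cdot\boldsymbol\xi-c$. Given any light $\beta'$, assign to the two anchors the weights

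$$\beta'_\pm=\tfrac12\Big(r_0^{-2}-\sum_i\beta_i'(1-c_i\pm y_i)\Big)\ge0 .$$

With the anchors included in the sums on the left, we have

$$\sum\beta'_iy_i=0,\qquad\sum\beta'_iy_i\mathbf x_i=\Big(1/r_0,\ \sum\beta_i'\mathbf a_i\Big).$$

For $\beta'=\beta$, these are the optimality conditions of the SVM, which proves (a). For general $\beta'$, Lemma 1 gives (b).

For (c), a second copy of $\mathbf x_p$ belongs to $\Lambda_p$. If $p$ is a constraint with $\alpha_p=0$, then $\Lambda_p$ is the affine hull of the other support vectors. It contains both anchors, and hence the origin and the whole first coordinate axis. It is therefore a linear space containing $(0,\mathbf a_i)$ for every other tight constraint. Under the stated assumption it contains $\mathbf x_p$. ∎

### Proof of Lemma 5

The construction has a parameter $L$, which we take large. All implied constants depend only on $\mathcal C$, $g$ and $H$.

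*The ladder.* List the pairs $(j,v)$ with $1\le j\le J$ and $v\in\{-H,\dots,H\}$ as $(j_k,v_k)$, $k=1,\dots,K$. Order them by decreasing $j$, and then by increasing $v$. For $0\le k\le K$, put $T_k=L^{2^K-2^{K-k}}$. Then

$$T_0=1,\qquad T_k\ge LT_{k-1},\qquad\frac{T_{k-1}}{T_k^2}=\frac1{LT_K}.\tag{9}$$

Set $\kappa=1/T_K$ and $r_0^{-2}=\sqrt L\,T_K$. For each $k\ge1$, add variables $u_k,t_k$ and constraints

$$(R_k)\quad\kappa u_k+\frac{t_k}{\sqrt{2T_k}}-\mathbf g_{j_k}\cdot\boldsymbol\zeta\ge1-v_k+\kappa^2T_k,\qquad\qquad(F_k)\quad\frac{t_k}{\sqrt{2T_k}}\ge1 .$$

They hold for all large $t_k$, which proves (a). Their right sides are $O(1)$.

*The solution on the ladder.* Fix a sample as in (b), and let $\boldsymbol\zeta$ be the minimizer for its good subset. The number $h_k=\mathbf g_{j_k}\cdot\boldsymbol\zeta-v_k$ is an integer with $|h_k|\le2H$. Define weights $\mu_k$ for $R_k$ and $\nu_k$ for $F_k$ by

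$$(\mu_k,\nu_k)=\begin{cases}(0,\ 2T_k)&\text{if }h_k<0,\\[2pt](T_k,\ T_k)&\text{if }h_k=0,\\[2pt]\Big(2T_k\,\dfrac{1+h_k+\kappa^2T_k}{1+2\kappa^2T_k},\ 0\Big)&\text{if }h_k>0.\end{cases}$$

Put $u_k=\kappa\mu_k$, $t_k=(\mu_k+\nu_k)/\sqrt{2T_k}$ and $\boldsymbol\xi=(\boldsymbol\zeta,\mathbf u,\mathbf t)$. Since $\kappa^2T_k<1$, substitution shows that both constraints hold. Moreover, $R_k$ is tight when $h_k\ge0$ and $F_k$ is tight when $h_k\le0$. We also have

$$\|\boldsymbol\zeta\|=O(1),\qquad u_k=O(1),\qquad t_k^2=O(T_k).\tag{10}$$

Let $k(j)$ be the unique $k$ with $j_k=j$ and $h_k=0$, and let $\omega_j=\sum_{k:\,j_k=j}\mu_k$. Only indices $k\le k(j)$ contribute to this sum, so $\omega_j=T_{k(j)}(1+O(1/L))$. Since $k(1)>\dots>k(J)\ge1$, both $\omega_J$ and the ratios $\omega_j/\omega_{j+1}$ tend to infinity with $L$. Define

$$\boldsymbol\phi=\boldsymbol\zeta+\sum_j\omega_j\mathbf g_j .$$

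*The remaining weights.* Let $I$ be the set of sample indices whose constraints belong to $\mathcal C$ and are tight at $\boldsymbol\zeta$. For $I'\subseteq I$, put

$$C(I')=\{\boldsymbol\psi:\ \mathbf a_i\cdot\boldsymbol\psi\ge0\ \text{ for all }i\in I'\}.$$

Over all samples, only finitely many such cones occur. Fix a finite set of nonzero generators for each. By Farkas' lemma, a vector whose inner product with every generator of $C(I')$ is nonnegative is a nonnegative combination of the $\mathbf a_i$, $i\in I'$. By Carathéodory's theorem, this combination can be taken to use linearly independent normals. Its coefficients are then bounded by a constant times the norm of the vector.

Call $I'$ *rigid* if no $\boldsymbol\psi\in C(I')$ has $g(\boldsymbol\psi)$ lexicographically negative. In that case $\boldsymbol\zeta$ minimizes $g$ on $\boldsymbol\zeta+C(I')$, which is the polyhedron defined by $I'$. By (U), $g(\boldsymbol\psi)$ is lexicographically positive for every nonzero $\boldsymbol\psi\in C(I')$. This has two consequences.

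First, $C(I')$ contains no line, so the $\mathbf a_i$, $i\in I'$, span $\mathbb R^m$.

Second, for large $L$ we have $\boldsymbol\phi\cdot\boldsymbol\psi>0$ on every generator. Hence $\boldsymbol\phi=\sum_{i\in I'}\beta_i\mathbf a_i$ with $\beta_i\ge0$. Together, the weights $(\beta,\mu,\nu)$ represent $\boldsymbol\xi$. Their sum is $O(T_K)$, so they are light for large $L$.

The set $I$ itself is rigid, because a small step from $\boldsymbol\zeta$ along any direction of $C(I)$ remains feasible. Thus Lemma 4 applies. By (10), $\rho^{-2}=r_0^{-2}+O(T_K)\le4r_0^{-2}$ for large $L$.

*The spans.* Anchors and extra constraints are repeated, so those that are support vectors have span zero. Let $p\in I$. If $I\setminus\{p\}$ is rigid, then $S_p=0$, by Lemma 4(b) if $\alpha_p>0$ and by Lemma 4(c) if $\alpha_p=0$.

Otherwise, let $j$ be the least index for which some $\boldsymbol\psi\in C(I\setminus\{p\})$ satisfies

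$$\mathbf g_1\cdot\boldsymbol\psi=\dots=\mathbf g_{j-1}\cdot\boldsymbol\psi=0>\mathbf g_j\cdot\boldsymbol\psi .$$

Choose such a $\boldsymbol\psi$ depending only on the cone, and write $k^*=k(j)$.

We first bound $\alpha_p$ from below. In the equation $\sum\alpha_i\mathbf a_i=\boldsymbol\xi$, the coordinate $u_k$ forces the total multiplier of the copies of $R_k$ to equal $\mu_k$. The coordinates $\boldsymbol\zeta$ then give $\sum_{i\in I}\alpha_i\mathbf a_i=\boldsymbol\phi$. Hence, for large $L$ and some constants $c,c'>0$,

$$\alpha_p\,\mathbf a_p\cdot\boldsymbol\psi\le\boldsymbol\phi\cdot\boldsymbol\psi\le-cT_{k^*},\qquad\text{so}\qquad\alpha_p\ge c'T_{k^*}.\tag{11}$$

Next we construct weights that avoid $p$. By the minimality of $j$, the first $j-1$ coordinates of $g$ form a zero or lexicographically positive vector at each generator of $C(I\setminus\{p\})$. For large $L$, Farkas' lemma therefore gives

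$$\sum_{j'<j}\omega_{j'}\mathbf g_{j'}=\sum_{i\in I\setminus\{p\}}\beta_i'\mathbf a_i,\qquad\beta_i'\ge0 .$$

Keep the weights $(\mu_k,\nu_k)$ when $j_k<j$. When $j_k\ge j$, replace them by $(0,2T_k)$ if $h_k\le0$ and by $(0,0)$ if $h_k>0$. These weights and $\beta'$ are carried by tight constraints and have sum $O(T_K)$, so they are light.

The vector they represent differs from $\boldsymbol\xi$ in three places: by $\boldsymbol\zeta$ in the first $m$ coordinates, by $u_k$ when $j_k\ge j$, and by $t_k$ when $j_k\ge j$ and $h_k>0$. In the last case $k<k^*$. By (10), the squared norm of the difference is $O(T_{k^*-1})$. Lemma 4(b), (11) and (9) now give

$$S_p^2=O\left(\frac{T_{k^*-1}}{T_{k^*}^2}\right)=O\left(\frac1{LT_K}\right)=O\left(\frac{r_0^2}{\sqrt L}\right).$$

For large $L$, this is at most $\varepsilon^2r_0^2$. ∎
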